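\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{claim}{Claim}
\newcommand{\epsi}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\mon}{\textsc{SMCC}\xspace}
\newcommand{\qs}{\textsc{QuickStream}\xspace}
\newcommand{\ladder}{\textsc{Ladder}\xspace}
\newcommand{\lag}{\textsc{LagGreedy}\xspace}

\begin{document}
\title{Maximization of Monotone Submodular Functions by Comparisons:\\ Ratio $1/3$ in One Pass and $1-1/e-\epsi$ in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of a monotone, submodular function under cardinality constraint $k$ when an algorithm learns only which of two sets is better. With function values, the optimal ratio for a single-pass streaming algorithm is $1/2$. We prove that with comparisons of feasible sets it is $1/3$: a deterministic algorithm obtains $1/3-\epsi$ in $O_\epsi(k)$ memory, and no randomized algorithm that stores $n^{o(1)}$ of the $n$ elements obtains $1/3+\epsi$ for every fixed $k$. Comparisons of infeasible sets cannot raise the ratio above $1-e^{-1/2}<0.394$, and comparisons of sets of equal size cannot beat the trivial ratio $1/k$. In contrast, values are not needed for speed. We give a deterministic, non-streaming algorithm with ratio $1-1/e-\epsi$ that runs in $O(n/\epsi)$ time and asks only which of two elements adds more to its current solution.
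\end{abstract}

\section{Introduction}
\begin{table}[t]
\caption{Algorithms for \mon and limits on the ratio, by type of oracle.}\label{table:cmp}
\begin{center}\scriptsize
\begin{tabular}{llllll}\toprule
Reference & Oracle & Passes & Ratio & Memory & Queries\\ \midrule
\textsc{SieveStream++} \citep{Kazemi} & value & 1 & $1/2-\epsi$ & $O(k/\epsi)$ & $O(n\log(k)/\epsi)$\\
\textsc{QuickStream}$_1$ \citep{Kuhnle} & value & 1 & $1/4-\epsi$ & $O_\epsi(k\log k)$ & $n+1$\\
\textsc{QS+BR} \citep{Kuhnle} & value & $O(1/\epsi)$ & $1-1/e-\epsi$ & $O(k\log k)$ & $O(n/\epsi)$\\
Greedy \citep{NWF} & preference & $k$ & $1-1/e$ & $O(k)$ & $O(nk)$\\
Stochastic greedy \citep{LTL} & preference & offline & $1-1/e-\epsi$ (expected) & $O(n)$ & $O(n\log(1/\epsi))$\\ \midrule
\ladder (Theorem \ref{thm:ladder}) & feasible comparison & 1 & $1/3-\epsi$ & $O_\epsi(k)$ & $O_\epsi(nk^2)$\\
Theorem \ref{thm:lower}(a) & equal-size comparison & 1 & $\le 1/k+\epsi$ & $n^{o(1)}$ & any\\
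Theorem \ref{thm:lower}(b), large $k$ & feasible comparison & 1 & $\le 1/3+\epsi$ & $n^{o(1)}$ & any\\
Theorem \ref{thm:lower}(c), large $k$ & any comparison & 1 & $\le 0.394$ & $n^{o(1)}$ & any\\
\lag (Theorem \ref{thm:lag}) & preference & offline & $1-1/e-\epsi$ & $O(n)$ & $O(n/\epsi)$\\ \bottomrule
\end{tabular}
\end{center}
\end{table}

Let $f$ be a nonnegative function on the subsets of a ground set $\mathcal U$ of size $n$. Write $f(A\mid B)=f(A\cup B)-f(B)$ and $S+e=S\cup\{e\}$. The function is \emph{monotone} if every gain $f(e\mid S)$ is nonnegative, and \emph{submodular} if $f(e\mid S)\ge f(e\mid T)$ whenever $S\subseteq T$ and $e\notin T$. Given such a function and an integer $1\le k\le n$, a set is \emph{feasible} if it has at most $k$ elements. The problem \mon asks for a feasible set of maximum value, and this value is denoted by $\opt$.

The greedy algorithm \citep{NWF} obtains ratio $1-1/e$ for \mon in $k$ passes and $O(nk)$ time. \citet{Kuhnle} showed that deterministic algorithms can be much quicker: \qs obtains a constant ratio in one pass and linear time, and it can be boosted to $1-1/e-\epsi$ in $O(n/\epsi)$ time. The speed of \qs comes from never comparing an arriving element with the stored ones. It tests instead whether $f(A+e)\ge(1+1/k)f(A)$ for its stored set $A$. The boosting procedure likewise tests gains against numerical thresholds.

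Thus a property of the greedy algorithm has been given up: greedy never needs to see a number. This matters when $f$ is the utility of a person, who can choose between two summaries but cannot score them \citep{Singla}, or when $f$ is observed through an unknown increasing transformation. We ask what the arithmetic in these algorithms is needed for. \emph{Is it needed for linear time, or for a single pass?}

A \emph{comparison} of sets $X,Y$ returns the sign of $f(X)-f(Y)$ in unit time. It is \emph{feasible} if $|X|,|Y|\le k$, and \emph{equal-size} if $|X|=|Y|$. A \emph{preference query} compares $S+a$ with $S+b$, where $a,b\notin S$. A single-pass algorithm with memory $M$ holds at most $M$ elements at a time, counting the arriving one. It may compare and return only sets of elements that it holds, and a discarded element is lost. Our lower bounds place no other restriction on its state or computation.

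\paragraph{Contributions}
We show that function values are needed for the best single-pass ratio, and are not needed for linear time.
\begin{itemize}
\item The single-pass algorithm \ladder (Section \ref{sec:ladder} and Appendix \ref{apx:small}) uses stored sets in place of numerical thresholds.
\begin{theorem}\label{thm:ladder}
For each $\epsi>0$, there is a deterministic, single-pass algorithm for \mon with ratio $1/3-\epsi$ that makes only feasible comparisons. It stores $O(Ck)$ elements and makes $O(Ck^2)$ comparisons per element, where $C=2^{\poly(1/\epsi)}$.
\end{theorem}
\item The constant $1/3$ is optimal, and no type of comparison recovers the ratio $1/2$ that is available with values (Section \ref{sec:lower}).
\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Fix $k\ge2$ and $0<\epsi<1$, and let $n$ be sufficiently large. Any randomized, single-pass algorithm for \mon that accesses $f$ by comparisons and has memory at most $n^{c_0\epsi^2/k^4}$ has expected ratio at most $\rho+\epsi$ on some instance, where
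\begin{enumerate}
\item[(a)] $\rho=1/k$, if all comparisons are equal-size;
\item[(b)] $\rho=(k+1)/(3k-1)$, if all comparisons are feasible;
\item[(c)] $\rho=\frac{k}{k-1}\left(1-e^{-(k+1)/(2k)}\right)$, for arbitrary comparisons.
\end{enumerate}
\end{theorem}
As $k\to\infty$, the bounds (b) and (c) tend to $1/3$ and $1-e^{-1/2}$. Bound (a) is attained by the best singleton.
\item By (a), preference queries yield nothing nontrivial in one pass. With random access, they match the ratio and query complexity of the deterministic value-oracle algorithms of \citep{Kuhnle,Li} (Section \ref{sec:lag}).
\begin{theorem}\label{thm:lag}
For each $0<\epsi<1$, there is a deterministic algorithm for \mon with ratio $1-1/e-\epsi$ that runs in $O(n/\epsi)$ time. It makes only preference queries, each at its current solution.
\end{theorem}
\end{itemize}
Table \ref{table:cmp} places these results beside earlier ones.

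\subsection{Related Work}
\paragraph{Comparison Oracles}
\citet{Singla} implemented greedy selection with noisy preference queries, and \citet{Balcan} studied learning submodular functions from comparisons. \citet{CohenAddad} studied feasible comparisons for linear objectives. A recent preprint \citep{CG} develops continuous greedy for submodular maximization with comparisons of arbitrary sets. We know of no earlier separation between comparisons and values for the ratio attainable in a stream.

\paragraph{Single-Pass Streaming Algorithms}
With values, \citet{Sieve} obtained ratio $1/2-\epsi$ by guessing a threshold on the gain, and \citet{Kazemi} reduced the memory to $O(k/\epsi)$. \ladder imitates such a threshold to within a factor of two. The accounting for its swaps follows \citet{CK} and \citet{BFS}. Deletion by age, paid for by growth in value, is the idea of \citet{Kuhnle}; we apply it to entire subcomputations.

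The ratio $1/2$ was shown to be optimal by \citet{NorouziFard} for feasible value queries, and by \citet{FNSZ} in general. Our restriction of queries to stored elements is as in \citet{Huang}. Part (b) of Theorem \ref{thm:lower} borrows from \citep{NorouziFard} a last element that makes the stored ones redundant, and part (c) uses a function in the style of \citet{NW}. The additional loss comes from a new construction, which is common to all three parts.

\paragraph{Fast Approximation Algorithms}
The deterministic algorithms of \citep{BV,Kuhnle,Li} use decreasing numerical thresholds. Lazy evaluation \citep{Minoux} compares gains measured at different sets, which a comparison oracle does not provide. Stochastic greedy \citep{LTL} needs only preference queries, but its ratio holds in expectation. \lag shares with it the idea of examining a small part of the ground set in each step. To the best of our knowledge, no deterministic algorithm was known to reach $1-1/e-\epsi$ with $O_\epsi(n)$ comparisons.

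\section{The \ladder Algorithm}\label{sec:ladder}
Let $r=\max\{4,\lceil1/\epsi\rceil\}$. In this section $k\ge4r^3$; a simpler variant for smaller $k$ is given in Appendix \ref{apx:small}. Set
\[ m=r\lfloor k/r^2\rfloor,\qquad P=4r^2,\qquad D=4r^3,\qquad J=2r^2D,\qquad b=\lceil m/(PD)\rceil. \]
Then $k/(2r)\le m\le k/r$ and $m\ge P$.

Suppose an algorithm could accept only gains of at least $\theta=\opt/(3k)$, while rejecting only gains below $2\theta$. It would obtain ratio $1/3$. A chain of stored sets whose values are less than $\theta$ apart supports such a test, if one guesses how many steps of the chain amount to $\theta$. There are two difficulties. A chain of sufficient height must be collected without losing the elements that arrive in the meantime. Also, the algorithm cannot tell when the height is sufficient, so it must start arbitrarily many attempts and keep only a few.

The algorithm maintains a tree of \emph{cells} of depth at most $D$. A cell holds two sets $S$ and $W$, which may overlap, with $|W|=m$. Its \emph{current set} is $X=S\cup W$. The output is the best current set ever held by a cell. A cell first \emph{climbs}, which enlarges $S$, and then \emph{collects}, which changes $W$. It halts permanently as soon as $|S|>k-2m$. Pseudocode appears in Alg. \ref{alg:ladder}.

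\paragraph{Climbing}
The \emph{marks} are $m$ and the multiples of $b$ in $[0,m)$. A \emph{plan} consists of a mark $h$ and a function $p:\{0,\dots,m\}\to\{1,\dots,P,\infty\}$ whose value at any $j$ equals its value at the largest mark not exceeding $j$. There are at most $PD+1$ marks, so there are $2^{\poly(r)}$ plans.

A cell is created from a pair $(S_0,W)$ and a plan. It orders $W$ greedily on top of $S_0$ as $w_1,\dots,w_m$, defines the \emph{rungs} $L_j=S_0\cup\{w_1,\dots,w_j\}$ for $0\le j\le m$, and sets $S=L_h$. Its \emph{position} is the largest $j$ with $f(L_j)\le f(S)$. It adds an arriving element $e$ to $S$ if $f(S+e)\ge f(L_{j+p(j)})$. The climb ends as soon as $j+p(j)>m$, possibly at creation. The cell then calls \textsc{Snapshot} and begins to collect.

\paragraph{Collecting}
The set $W$ is split into $m/r$ groups of size $r$. An arriving element must be able to replace the least useful group entirely, but it evicts only one member of that group. The cell also stores a set $Z$. Whenever $f(X)$ exceeds $f(Z)$, it takes a \emph{snapshot}: it resets $Z$, creates children, and deletes its oldest children. A new cell receives only the elements that arrive after its creation.

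\begin{algorithm}[t]
\caption{A single-pass algorithm with ratio $1/3-\epsi$ for $k\ge4r^3$.}\label{alg:ladder}
\begin{algorithmic}[1]
\Procedure{Ladder}{$f,k,\epsi$}
\State create a collecting root with $S=\emptyset$ and $W$ the first $m$ elements; \Call{Snapshot}{root}
\For{each further element $e$} \Call{Receive}{root, $e$}\EndFor
\State \textbf{return} the best current set ever held by a cell
\EndProcedure
\Procedure{Receive}{cell, $e$}\Comment{a halted cell does nothing}
\If{the cell is climbing, at position $j$}
\If{$f(S+e)\ge f(L_{j+p(j)})$} $S\gets S+e$; update $j$; end the climb if $j+p(j)>m$\EndIf
\Else
\For{each child} \Call{Receive}{child, $e$}\EndFor
\State $G\gets$ a group maximizing $f(S\cup(W\setminus G))$
\If{$f(S\cup(W\setminus G)+e)\ge f(S\cup W)$}\label{line:swap}
\State choose $a\in G$ maximizing $f(S\cup(W-a)+e)$; replace $a$ by $e$ in $W$ and in $G$
\EndIf
\If{$f(S\cup W)>f(Z)$} \Call{Snapshot}{cell}\EndIf
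\EndIf
\EndProcedure
\Procedure{Snapshot}{cell}
\State cut the current set of each descendant into at most $2r$ pieces of size at most $m$
\State $Z\gets$ the best of $S\cup W$ and the sets $S\cup W\cup Y$, over all pieces $Y$\label{line:bar}
\If{the cell has depth less than $D$} create one child from $(S,W)$ for each plan\EndIf
\State delete the children of all but the last $2J$ snapshots, with their subtrees
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:ladder} for $k\ge4r^3$]
Each cell has $2^{\poly(r)}$ children and the depth is at most $D$, so there are $2^{\poly(r)}$ cells. Each stores $O(k)$ elements, and its greedy ordering takes $O(k^2)$ comparisons. The resource bounds follow. The halting rule ensures that all current sets and all compared sets are feasible.

Let $O$ be an optimal solution and $V$ the value of the output. Fix any $\theta>V/(k-3m)$, and let $\Delta=m\theta/r^2$. These numbers occur only in the analysis. By monotonicity and submodularity, any sets $A,B,C,E$ satisfy
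\begin{equation}\label{eq:chain}
f(A\cup B\mid E)\le f(A\mid C)+f(C\cup B\mid E).
\end{equation}
For a collecting cell, let $X_1,X_2,\dots$ be its current sets at its snapshots. Let $v_i=f(X_i)$, and let $v_i+\Gamma_i$ be the value of the set $Z$ chosen at snapshot $i$. Then
\begin{equation}\label{eq:gap}
\Gamma_i\ge0\qquad\text{and}\qquad v_{i+1}>v_i+\Gamma_i.
\end{equation}
Snapshot $i$ is \emph{tall} if $v_i\ge f(S)+\Delta$. All snapshots after a tall one are tall.

We begin by identifying the right plan for a pair $(S_0,W)$. The sequence $F_j=f(L_j)$ is nondecreasing and concave. Let $p^*(j)$ be the least $p\in\{1,\dots,P\}$ with $j+p\le m$ and $F_{j+p}\ge F_j+\theta$, or $\infty$ if there is none. By concavity, $p^*$ is nondecreasing. The \emph{ideal plan} agrees with $p^*$ at the marks, and its $h$ is the first mark with $p^*(h)\ge2$. It satisfies $p\le p^*$. We call the root \emph{correct}, and we call a child of a correct cell correct if it was created at a tall snapshot with the ideal plan.

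\begin{lemma}\label{lem:climb}
A correct cell of depth $d$ has the following properties.
\begin{enumerate}
\item[(i)] At all times $|S|\le f(S)/\theta+dm/D$. Hence the cell never halts.
\item[(ii)] Every element $e$ received during the climb satisfies $f(e\mid S)\le2\theta$ afterward.
\item[(iii)] If the cell is collecting, then $f(S)\ge d\Delta/2$. Hence $d<D$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $d$; the claims are trivial for the root.

(i) Every index $i$ up to the mark preceding $h$ has $p^*(i)=1$. So all but at most $b-1$ of $w_1,\dots,w_h$ have gain at least $\theta$. Each later acceptance strictly increases the position $j$, and it raises $F_j$ by at least $\theta$ if it is made where $p(j)=p^*(j)$. On $[h,m]$ the function $p^*$ changes value at most $P-1$ times, so $p$ differs from $p^*$ at no more than $(P-1)(b-1)$ positions there. Therefore
\[ |S|-|S_0|\le\frac{f(S)-f(S_0)}{\theta}+P(b-1)\le\frac{f(S)-f(S_0)}\theta+\frac mD. \]
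Adding the bound for the parent gives the inequality. In particular, $|S|\le V/\theta+m<k-2m$.

(ii) Suppose $e$ is rejected at position $j\ge h$, and let $p=p(j)$. Since $p^*(j)\ge2$, all increments of $F$ after $j$ are below $\theta$. Since $p\le p^*(j)$, we have $F_{j+p-1}<F_j+\theta$. Thus $f(S+e)<F_{j+p}<F_j+2\theta\le f(S)+2\theta$. An accepted element has gain $0$ afterward.

(iii) If the climb ends at position $j$, then $j+p^*(j)\ge j+p(j)>m$, which forces $p^*(j)=\infty$. By concavity, $F_m-F_j\le\lceil m/P\rceil\theta\le2m\theta/P=\Delta/2$. The snapshot was tall, so $F_m\ge f(S_0)+\Delta$ and $f(S)\ge F_j\ge f(S_0)+\Delta/2$. Finally, $d\Delta/2\le V<k\theta\le2r^3\Delta$ gives $d<D$.
\end{proof}

The next lemma shows that little is lost by the swaps.

\begin{lemma}\label{lem:collect}
Let $X$ be the current set of a collecting cell, and let $U$ be the union of all its current sets since the climb ended.
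\begin{enumerate}
\item[(i)] The value $f(X)$ never decreases, and $f(U\mid X)\le(f(X)-v_1)/(r-1)$.
\item[(ii)] If $e$ arrives while the latest snapshot is not tall, then $f(e\mid U)\le2\theta$ afterward.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $g(T)=f(S\cup T)$. If $e$ passes the test on line \ref{line:swap}, submodularity gives
\[ \sum_{a\in G}\bigl[g(W+e)-g(W+e-a)\bigr]\le g(W+e)-g((W\setminus G)+e)\le g(e\mid W). \]
So the new current set $X'$ has $f(X\mid X')\le g(e\mid W)/r$. It follows that
\[ f(X')-f(X)=g(e\mid W)-f(X\mid X')\ge(r-1)f(X\mid X'). \]
Summing over the swaps and using submodularity proves (i).

The losses $g(W)-g(W\setminus G)$ of the $m/r$ groups sum to at most $g(W)-g(\emptyset)$. Hence an element that fails the test has
\begin{equation}\label{eq:reject}
f(e\mid X)\le g(e\mid W\setminus G)<g(W)-g(W\setminus G)\le\frac rm\bigl(f(X)-f(S)\bigr).
\end{equation}
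At snapshot $i$, each element of a piece $Y$ either lies in $U$ or has failed the test. By (i) and \eqref{eq:reject},
\[ f(Y\mid X_i)\le f(U\mid X_i)+f(Y\mid U)\le(1+r)(v_i-f(S)). \]
If the latest snapshot is not tall when $e$ arrives, we therefore have $f(X)\le f(Z)\le f(S)+(r+2)\Delta$. Either $e$ enters $U$, or \eqref{eq:reject} bounds its gain by $r(r+2)\Delta/m\le2\theta$.
\end{proof}

We now state the invariant. For a cell, let $X^\circ$ be its current set at creation, let $R$ be the set of elements of $O$ that it has received, and let $V^*$ be the largest value of a current set in its subtree, which includes the cell itself. The cell is \emph{$\mu$-faithful} if, at creation and after each element that it processes, some current set $X'$ in its subtree satisfies
\begin{equation}\label{eq:faithful}
f(X^\circ\cup R\mid X')\le2\theta|R|+\mu\bigl(V^*-f(X^\circ)\bigr).
\end{equation}
The following lemma justifies deletion by age. Among any $J$ consecutive snapshots, one has a gap $\Gamma_i$ that is small compared with the growth in value. That snapshot nearly covers every set held by an older descendant.

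\begin{lemma}\label{lem:forget}
Suppose a cell has taken $q$ snapshots, and there are $\kappa,\mu\ge0$ and $i_0\le q$ such that:
\begin{enumerate}
\item[(i)] at each snapshot $i$, the current set $X'$ of every existing descendant has $f(X'\mid X_i)\le\kappa\Gamma_i$;
\item[(ii)] each snapshot $i\ge i_0$ creates a $\mu$-faithful child;
\item[(iii)] the set $R^-$ of elements of $O$ received by the time of snapshot $i_0$ satisfies
\[ f(X^\circ\cup R^-\mid X_{i_0})\le2\theta|R^-|+\mu(v_{i_0}-f(X^\circ)). \]
\end{enumerate}
Then \eqref{eq:faithful} holds at present, with $(1+\mu)(1+\kappa/J)-1$ in place of $\mu$.
\end{lemma}
\begin{proof}
Split $i_0+1,\dots,q-1$ into $s\ge0$ consecutive blocks of length $J$, followed by fewer than $J$ indices. Let $i_a$ minimize $\Gamma_i$ in block $a$. A child of snapshot $i$ starts with current set $X_i$, so $v_q\le V^*$. By \eqref{eq:gap},
\[ E:=\kappa\sum_{a=1}^s\Gamma_{i_a}\le\frac\kappa J(v_q-v_{i_0})\le\frac\kappa J\bigl(V^*-f(X^\circ)\bigr). \]
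Also, $i_{a+1}-i_a<2J$ and $q-i_s<2J$. So the faithful child of snapshot $i_a$ survives until snapshot $i_{a+1}$ if $a<s$, and until the present if $a=s$. Apply \eqref{eq:faithful} to it at that time, and denote the corresponding quantities by $R_a,X'_a,V_a^*$:
\[ f(X_{i_a}\cup R_a\mid X'_a)\le2\theta|R_a|+\mu(V^*_a-v_{i_a})\qquad(0\le a\le s). \]
Children process an element before their parent takes a snapshot, so $R^-,R_0,\dots,R_s$ partition $R$. For $a<s$, hypothesis (i) gives
\[ f(X'_a\mid X_{i_{a+1}})\le\kappa\Gamma_{i_{a+1}}\qquad\text{and}\qquad V_a^*\le v_{i_{a+1}}+\kappa\Gamma_{i_{a+1}}. \]
Starting from (iii), apply \eqref{eq:chain} along the sequence $X_{i_0},X'_0,X_{i_1},X'_1,\dots,X'_s$. The values $v_{i_a}$ telescope, which leaves
\[ f(X^\circ\cup R\mid X'_s)\le2\theta|R|+\mu\bigl(V_s^*-f(X^\circ)\bigr)+(1+\mu)E. \]
The lemma follows from $V_s^*\le V^*$ and the bound on $E$.
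\end{proof}

\begin{lemma}\label{lem:faithful}
A correct cell of depth $d$ is $\mu_d$-faithful, where $1+\mu_d=\frac r{r-1}(1+2r/J)^{D-d}$.
\end{lemma}
\begin{proof}
We use downward induction on $d$. While the cell climbs, its own current set satisfies \eqref{eq:faithful} by Lemma \ref{lem:climb}(ii). This settles $d=D$, by Lemma \ref{lem:climb}(iii).

Suppose the cell is collecting. Up to and including the time of its first tall snapshot, Lemmas \ref{lem:climb}(ii) and \ref{lem:collect}, with $X^\circ\cup S\subseteq U$, give
\[ f(X^\circ\cup R\mid X)\le f(R\mid U)+f(U\mid X)\le2\theta|R|+\frac{f(X)-f(X^\circ)}{r-1}. \]
This proves \eqref{eq:faithful} until then. It also proves hypothesis (iii) of Lemma \ref{lem:forget}, with $i_0$ the first tall snapshot and $\mu=\mu_{d+1}\ge1/(r-1)$. Hypothesis (ii) holds by induction, and line \ref{line:bar} gives (i) with $\kappa=2r$. So Lemma \ref{lem:forget} proves \eqref{eq:faithful} at all later times.
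\end{proof}

For the root at the end of the stream, $O\subseteq X^\circ\cup R$ and $V^*\le V$. Lemma \ref{lem:faithful} yields $\opt\le(1+\mu_0)V+2k\theta$. Here
\[ 1+\mu_0\le\frac r{r-1}e^{1/r}\le\Bigl(\frac r{r-1}\Bigr)^2\le\frac r{r-3}\qquad\text{and}\qquad\frac k{k-3m}\le\frac r{r-3}. \]
Letting $\theta$ decrease to $V/(k-3m)$ gives $V\ge(1/3-1/r)\opt$.
\end{proof}

\subsection{Lower Bound on Memory for Single-Pass Algorithms}\label{sec:lower}
In this section, we show that the factor of two in the threshold test cannot be avoided. In our instances, the elements share a component whose value increases along the stream. Comparisons reveal that it increases, but not by how much, so a jump of almost one unit can be hidden at an unknown time. After the jump, the shared component slides along a line. It slides so slowly that the elements held at any one time nearly agree on it, and a small perturbation removes the remaining disagreement. Over the whole stream, however, it visits $k$ disjoint locations.

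\begin{proof}[Proof of Theorem \ref{thm:lower}]
The stream is $1,2,\dots,n$. Set
\[ \eta=\frac\epsi6,\qquad N=\Bigl\lceil\frac{4k^2}\eta\Bigr\rceil,\qquad\delta=\frac{\eta}{4kN},\qquad\beta=\lfloor(n/2)^{1/k}\rfloor. \]
For a suitable $c_0$, the memory satisfies $M\le n^{\delta/(2k)}$. We define one instance for each $t\in\{1,\dots,\lfloor n/2\rfloor\}$.

For $x>t$, let $c(x)=\min\{k,\log_\beta(x-t)\}$. Let $\cov(X)$ be the length of the union of the intervals $[c(x),c(x)+1]$ over all $x\in X$ with $x>t$. Let $O=\{t+\beta^i:0\le i<k\}$. Then $c$ takes the values $0,\dots,k-1$ on $O$, and $c(n)=k$. With $\max\emptyset=0$, define
\[ u(X)=(1-\eta)\cov(X)+\frac{\eta\max X}{2n},\qquad\bar u(X)=(1-\eta)\mathbf 1[\max X>t]+\frac{\eta\max X}{2n}. \]
The function $u$ is monotone and submodular. The function $\bar u$ is a strictly increasing function of $\max X$, with values in $[0,1)$. Call $X$ \emph{narrow} if $\cov(X)\le1+\delta$. A narrow set has $|X\cap O|\le1$ and $0\le u(X)-\bar u(X)\le\delta$.

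For the three parts of the theorem, let
\begin{align*}
\text{(a)}\quad g(X)&=u(X),\\
\text{(b)}\quad g(X)&=u(X)+|X\cap O|+\min\{k,\ |X\setminus O|+k\cdot\mathbf 1[n\in X]\},\\
\text{(c)}\quad g(X)&=1-\chi\bigl(u(X)+|X\cap O|\bigr)\,e^{-|X\setminus O|/(2k)}.
\end{align*}
Here $\chi(z)=e^{-z/(2k)}$ for $0\le z\le2$, and $\chi(z)=e^{-1/k}\max\{0,1-(z-2)/(2k)\}$ for $z\ge2$. The function $\chi$ is convex, nonincreasing and $1$-Lipschitz.

Let $\bar g$ be given by the same formula as $g$, except that $u$ is replaced by $\bar u$ on narrow sets. In all three cases, $0\le\bar g\le g<4k$ and $g-\bar g\le\delta$. Finally, put $\omega(j)=\max\{0,1-j/N\}$ and $\psi(j)=N^2(1-\omega(j)^2)$. The objective is
\[ f_t(X)=4k-\bigl(4k-\bar g(X)\bigr)\,\omega(|X|)+2\delta\,\psi(|X|). \]
It is nonnegative, and it is constant on sets of size at least $N$. Since $\psi(j)\le2Nj$,
\begin{equation}\label{eq:close}
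\bar g(X)\le f_t(X)\le\bar g(X)+2\eta\qquad\text{if }|X|\le k.
\end{equation}

\begin{claim}\label{claim:sub}
The function $f_t$ is monotone and submodular.
\end{claim}
\begin{proof}
If $\alpha_1,\alpha_2$ are nonnegative, nonincreasing and supermodular, then so is their product. Indeed, adding $e$ to $X$ decreases the product by
\[ [\alpha_1(X)-\alpha_1(X+e)]\,\alpha_2(X)+\alpha_1(X+e)\,[\alpha_2(X)-\alpha_2(X+e)], \]
and each factor is nonnegative and nonincreasing in $X$. Also, a convex, nonincreasing function of a monotone, submodular function is nonincreasing and supermodular. Thus $g$ is monotone and submodular in case (c), as it plainly is in (a) and (b). By the product rule again, so is $f^0(X)=4k-(4k-g(X))\omega(|X|)$.

Now $f_t(X)=f^0(X)-\xi(X)+2\delta\psi(|X|)$, where $\xi$ has values in $[0,\delta]$ and vanishes on sets of size at least $N$. At a set of size at least $N$, the first and second differences of the last two terms vanish. At a set of size $j<N$, we have $\psi(j+1)-\psi(j)\ge1$ and $\psi(j+2)-2\psi(j+1)+\psi(j)\le-1$, while the first and second differences of $\xi$ are at most $2\delta$ in absolute value. The claim follows.
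\end{proof}

The \emph{reference order} ranks sets first by size and then by largest element, except that all sets of size at least $N$ are tied at the top. It does not depend on $t$.

\begin{claim}\label{claim:order}
On narrow sets that do not contain $n$, every permitted comparison under $f_t$ agrees with the reference order.
\end{claim}
\begin{proof}
On such sets, $\bar g(X)$ equals $\bar u(X)$ in case (a). It equals $|X|+\bar u(X)$ in case (b), if $X$ is feasible. It equals $1-\exp(-(|X|+\bar u(X))/(2k))$ in case (c), because $\bar u(X)+|X\cap O|<2$. For a fixed size below $N$, $f_t$ is strictly increasing in $\bar g$, and hence in $\max X$. This settles equal sizes. In cases (b) and (c), $|X|<|Y|$ implies $\bar g(X)<\bar g(Y)$, since $0\le\bar u<1$. If also $|X|<N$, it follows that $f_t(X)<f_t(Y)$.
\end{proof}

Fix the random bits of the algorithm, and run it with answers from the reference order. Let $H_y$ be the set of elements held when $y$ arrives, including $y$.

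\begin{claim}\label{claim:narrow}
For all but an $\eta$ fraction of the values of $t$, every set $H_y$ is narrow and $H_n\cap O=\emptyset$.
\end{claim}
\begin{proof}
Let $\ell_x$ be the number of $y$ with $x\in H_y$. These $y$ form an interval that starts at $x$, and $\sum_x\ell_x\le Mn$. Let $B=\beta^\delta$, and say that $x$ \emph{exposes} $t$ if $0<x-t\le\ell_x/(B-1)$. At most $Mn/(B-1)$ values of $t$ are exposed. This is a fraction of at most $3M/(B-1)$, which is below $\eta$ for large $n$, because $B=\Theta(n^{\delta/k})$.

Suppose $t$ is not exposed. If $x\in H_y$ and $x>t$, then $y-t\le x-t+\ell_x<B(x-t)$. Hence $c(y)-\delta\le c(x)\le c(y)$, so $H_y$ is narrow. For $y=n$ we obtain $c(x)\ge k-\delta>k-1$, so $x\notin O$.
\end{proof}

By averaging, there is a fixed $t$ for which the conclusion of Claim \ref{claim:narrow} holds with probability at least $1-\eta$ over the random bits. In that event, Claim \ref{claim:order} and induction on the queries show that the run on $f_t$ equals the reference run until $n$ arrives. So the output is a feasible subset of $H_n$; it is narrow and disjoint from $O$. By \eqref{eq:close}, its value is at most $v_{\rm alg}+2\eta$, while $\opt\ge(1-\eta)v_{\rm opt}$, as follows.
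\[
\begin{array}{c|c|c|c}
 & v_{\rm alg} & v_{\rm opt} & \text{set that bounds }\opt\\ \hline
\text{(a)} & 1 & k & O\\
\text{(b)} & k+1 & 3k-1 & (O\setminus\{t+1\})\cup\{n\}\\
\text{(c)} & 1-e^{-(k+1)/(2k)} & 1-1/k & O
\end{array}
\]
Each set in the last column has $\cov=k$, so it is not narrow and has $u\ge(1-\eta)k$. In case (c) we also used $\chi(2k-\eta k)\le1/k+\eta/2$.

In every case $v_{\rm alg}/v_{\rm opt}=\rho$ and $v_{\rm opt}\ge1/2$. So the ratio $\rho'\le1$ obtained in this event satisfies $(1-\eta)\rho'\le\rho+4\eta$, and thus $\rho'\le\rho+5\eta$. The expected ratio is at most $\rho+6\eta=\rho+\epsi$.
\end{proof}

\section{Linear-Time Algorithm with Ratio $1-1/e-\epsi$ from Preference Queries}\label{sec:lag}
\begin{algorithm}[t]
\caption{A deterministic algorithm with ratio $1-1/e-\epsi$ and $O(n/\epsi)$ preference queries.}\label{alg:lag}
\begin{algorithmic}[1]
\Procedure{LagGreedy}{$f,k,\epsi$}
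\State let $L=2^\ell$ be the largest power of two with $L\le1+\epsi k/8$
\State $T_j\gets L/2^j$ and $N_j\gets\lceil n/4^j\rceil$ for $0\le j\le\ell$; $S\gets\emptyset$; $U_0\gets\mathcal U$
\For{$t=1,\dots,k$}
\For{$j=0,\dots,\ell$ such that $T_j$ divides $t-1$}
\If{$j\ge1$} $U_j\gets$ the $N_j$ elements of $U_{j-1}$ with largest gain to $S$\label{line:select}\EndIf
\State deal the elements of $U_j$ as evenly as possible among steps $t,\dots,t+T_j-1$
\EndFor
\State add to $S$ an element of largest gain among those dealt to step $t$
\EndFor
\State \textbf{return} $S$
\EndProcedure
\end{algorithmic}
\end{algorithm}

In this section, we present \lag (Alg. \ref{alg:lag}). It keeps lists $U_0,\dots,U_\ell$ of promising elements. Each list is about a quarter as long as the previous one and is rebuilt twice as often. List $U_j$ is read once during each \emph{period} of $T_j$ steps. Elements of $S$ have gain $0$ and are ranked last without a query; adding one leaves $S$ unchanged.

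Although the algorithm has no threshold, it falls at most $\epsi k$ steps behind greedy selection at every threshold. The reason is that a poor step reveals many elements whose gains have dropped below the threshold, and each gain can do so only once.

\begin{proof}[Proof of Theorem \ref{thm:lag}]
Line \ref{line:select} is implemented by deterministic linear-time selection \citep{BFPRT}. Since $L\le k$, list $U_j$ is dealt at most $2k/T_j$ times, at cost $O(n/4^j+1)$ each. As $L\ge\epsi k/16$, the total time is $O(nk/L+k)=O(n/\epsi)$.

Let $w_t$ be the gain obtained in step $t$, and let $M_t$ be the largest gain of any element of $\mathcal U$ in that step. The sequence $M_t$ is nonincreasing. Put $\Lambda=8(L-1)\le\epsi k$.

\begin{claim}\label{claim:lag}
For every $\theta>0$, at most $\Lambda$ steps satisfy $w_t<\theta\le M_t$.
\end{claim}
\begin{proof}
Call such a step a \emph{miss}. An element is \emph{live} while its gain is at least $\theta$, and \emph{dead} afterward. Let $\tau_0=1$. For $j\ge1$, let $\tau_j$ be the first step $t\ge\tau_{j-1}$ that begins a period of $U_j$ with at most $N_j$ live elements, or $k+1$ if there is none. By induction on $j$, the list $U_j$ contains every live element from step $\tau_j$ on. Since $T_\ell=1$, there is no miss from step $\tau_\ell$ on.

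Fix $j\ge1$. The interval $[\tau_{j-1},\tau_j)$ consists of periods of $U_j$, the last of which may be cut short by termination. Each begins with more than $N_j$ and at most $N_{j-1}\le4N_j$ live elements, all in $U_{j-1}$. Hence every element of $U_j$ is live at the start of each of these periods.

Suppose $N_j\ge T_j$. Each step is dealt at least $N_j/(2T_j)$ elements of $U_j$. At a miss they are all dead, so none of them is dealt from $U_j$ to a later step of the interval. At most $4N_j$ elements die in the interval, so it has at most $8T_j$ misses.

Suppose $N_j<T_j$. In a complete period, $N_j$ different steps are each dealt one element of $U_j$. At such a step, either that element has died during the period, or the step selects a live element, which then dies. One of these alternatives accounts for at least $N_j/2$ distinct deaths. So the interval has at most six periods, and at most $6T_j$ steps.

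In total there are at most $8\sum_{j=1}^\ell T_j=\Lambda$ misses.
\end{proof}

Let $\lambda_t=(1-1/k)^{k-t}$, which is nondecreasing in $t$. If exactly $q$ steps have $M_t\ge\theta$, then at least $q-\Lambda$ steps have $w_t\ge\theta$, by Claim \ref{claim:lag}. Thus
\[ \sum_{t=1}^k\lambda_t\mathbf 1[w_t\ge\theta]\ge\sum_{t=1}^{q-\Lambda}\lambda_t=\sum_{t=1}^{k-\Lambda}\lambda_t\mathbf 1[M_{t+\Lambda}\ge\theta]. \]
Let $\opt'=\opt-f(\emptyset)$. Monotonicity and submodularity give $kM_t\ge\opt'-\sum_{s<t}w_s$. Integrating over $\theta$ and using $\lambda_t\le\lambda_{t+\Lambda}$, we obtain
\[ \sum_{t=1}^k\lambda_tw_t\ge\sum_{t=1}^{k-\Lambda}\lambda_tM_{t+\Lambda}\ge\frac{\opt'}k\sum_{t=1}^{k-\Lambda}\lambda_t-\frac1k\sum_{t=1}^k\lambda_t\sum_{s<t}w_s. \]
Since $\lambda_s+\frac1k\sum_{t>s}\lambda_t=1$ for every $s$, this rearranges to
\[ f(S)-f(\emptyset)\ge\frac{\opt'}k\sum_{t=1}^{k-\Lambda}\lambda_t\ge\Bigl(1-\Bigl(1-\frac1k\Bigr)^k-\frac\Lambda k\Bigr)\opt'\ge(1-1/e-\epsi)\opt'. \]
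The ratio follows from $f(\emptyset)\ge0$.
\end{proof}

\section{Conclusions}
Replacing values by comparisons of feasible sets lowers the optimal single-pass ratio for \mon from $1/2$ to $1/3$. It does not affect the ratio that can be reached deterministically in linear time.

Several questions remain. With arbitrary comparisons, we place the single-pass ratio only between $1/3$ and $1-e^{-1/2}$. Our hard streams have length exponential in a polynomial of $k$, so better ratios may be possible when $n=\poly(k)$. Finally, \ladder does not run in linear time and has an impractical dependence on $\epsi$, while \lag is not a streaming algorithm. We do not know whether comparisons permit ratio $1-1/e-\epsi$ with small memory and a constant number of passes.

\begin{thebibliography}{99}\small
\bibitem[Badanidiyuru et al.(2014)]{Sieve} A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: Massive data summarization on the fly. \emph{KDD}, 2014.
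\bibitem[Badanidiyuru and Vondr\'ak(2014)]{BV} A. Badanidiyuru and J. Vondr\'ak. Fast algorithms for maximizing submodular functions. \emph{SODA}, 2014.
\bibitem[Balcan et al.(2016)]{Balcan} M.-F. Balcan, E. Vitercik, and C. White. Learning combinatorial functions from pairwise comparisons. \emph{COLT}, 2016.
\bibitem[Blum et al.(1973)]{BFPRT} M. Blum, R. Floyd, V. Pratt, R. Rivest, and R. Tarjan. Time bounds for selection. \emph{Journal of Computer and System Sciences}, 1973.
\bibitem[Buchbinder et al.(2015)]{BFS} N. Buchbinder, M. Feldman, and R. Schwartz. Online submodular maximization with preemption. \emph{SODA}, 2015.
\bibitem[Chakrabarti and Kale(2015)]{CK} A. Chakrabarti and S. Kale. Submodular maximization meets streaming: Matchings, matroids, and more. \emph{Mathematical Programming}, 2015.
\bibitem[Cohen-Addad et al.(2025)]{CohenAddad} V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider, and D. P. Woodruff. Combinatorial optimization using comparison oracles. arXiv:2511.15142.
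\bibitem[Feldman et al.(2020)]{FNSZ} M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. \emph{STOC}, 2020.
\bibitem[Huang et al.(2022)]{Huang} C.-C. Huang, N. Kakimura, S. Mauras, and Y. Yoshida. Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. \emph{SIAM Journal on Discrete Mathematics}, 2022.
\bibitem[Kazemi et al.(2019)]{Kazemi} E. Kazemi, M. Mitrovic, M. Zadimoghaddam, S. Lattanzi, and A. Karbasi. Submodular streaming in all its glory: Tight approximation, minimum memory and low adaptive complexity. \emph{ICML}, 2019.
\bibitem[Kuhnle(2021)]{Kuhnle} A. Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. \emph{AISTATS}, 2021. arXiv:2009.04979.
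\bibitem[Li et al.(2022)]{Li} W. Li, M. Feldman, E. Kazemi, and A. Karbasi. Submodular maximization in clean linear time. \emph{NeurIPS}, 2022.
\bibitem[Minoux(1978)]{Minoux} M. Minoux. Accelerated greedy algorithms for maximizing submodular set functions. \emph{Optimization Techniques}, 1978.
\bibitem[Mirzasoleiman et al.(2015)]{LTL} B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondr\'ak, and A. Krause. Lazier than lazy greedy. \emph{AAAI}, 2015.
\bibitem[Nemhauser and Wolsey(1978)]{NW} G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Mathematics of Operations Research}, 1978.
\bibitem[Nemhauser et al.(1978)]{NWF} G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Mathematical Programming}, 1978.
\bibitem[Norouzi-Fard et al.(2018)]{NorouziFard} A. Norouzi-Fard, J. Tarnawski, S. Mitrovi\'c, A. Zandieh, A. Mousavifar, and O. Svensson. Beyond $1/2$-approximation for submodular maximization on massive data streams. \emph{ICML}, 2018.
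\bibitem[Singla et al.(2016)]{Singla} A. Singla, S. Tschiatschek, and A. Krause. Noisy submodular maximization via adaptive sampling with applications to crowdsourced image collection summarization. \emph{AAAI}, 2016.
\bibitem[Preprint(2027)]{CG} Submodular maximization with comparison oracle: Continuous greedy without values. arXiv:2612.48037.
\end{thebibliography}

\appendix
\section{Variant of \ladder for Small $k$}\label{apx:small}
In this section, we complete the proof of Theorem \ref{thm:ladder}. When $k<4r^3$, the tree can afford one level for each element of the solution. Let $J=rk^2$. A cell now has a fixed current set $S$ with $|S|\le k-1$, and a set $Z$ that initially equals $S$. The root has $S=\emptyset$.

On receiving $e$, a cell offers $S+e$ as a candidate and passes $e$ to its children. Then, if $|S|\le k-2$ and $f(S+e)>f(Z)$, it takes the snapshot $X_i=S+e$:
\begin{enumerate}
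\item it sets $Z$ to the best of $X_i$ and the sets $X_i+y$, over all elements $y$ of the current sets of its descendants;
\item it creates one child, with current set $X_i$;
\item it keeps only its last $2J$ children.
\end{enumerate}
The output is the best candidate ever offered.

\begin{proof}[Proof of Theorem \ref{thm:ladder} for $k<4r^3$]
All comparisons are feasible, and there are at most $(2J)^k=2^{\poly(r)}$ cells. Let $V$ be the value of the output, and fix $\theta>V/k$. Define $v_i$, $\Gamma_i$ and faithfulness as before. Inequality \eqref{eq:gap} holds, and the proof of Lemma \ref{lem:forget} applies unchanged.

We show by downward induction on $|S|$ that a cell with $f(S)\ge\theta|S|$ is $\mu$-faithful, where $1+\mu=(1+k/J)^{k-1-|S|}$. If $|S|=k-1$, every received element has $f(e\mid S)\le V-(k-1)\theta<\theta$, which suffices.

Let $|S|\le k-2$. An element that triggers a snapshot has a larger gain to $S$ than every element received before it. By submodularity, $\Gamma_i\le v_i-f(S)$. Let $i_0$ be the first snapshot with $v_{i_0}\ge f(S)+\theta$, if there is one. Before it, $f(Z)<f(S)+2\theta$, so every received element has gain below $2\theta$ to $S$. This proves \eqref{eq:faithful} until then. It also proves hypothesis (iii) of Lemma \ref{lem:forget}, because the triggering element lies in $X_{i_0}$. Hypothesis (ii) holds by induction, and (i) holds with $\kappa=k$. The induction is complete.

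For the root, $1+\mu\le e^{1/r}\le r/(r-1)$. Hence $\opt\le\frac r{r-1}V+2k\theta$. Letting $\theta$ decrease to $V/k$ gives $V\ge(1/3-1/r)\opt$.
\end{proof}
\end{document}
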